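# A Cubic Law for the Gaussian Neural Process Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian Neural Process (GNP; Bruinsma et al., 2021) is trained with an objective that looks at only $n$ target points at a time, and every $n\ge2$ gives the same minimiser. We determine what a small *value* of this objective, across context sizes, implies about joint predictions at $N\ge n$ points. For $n\ge3$ and bounded predicted variances, the KL divergence from the true posterior grows by at most a factor of order $(N/n)^3$, whatever the noisy ground truth. A stationary sum of sinusoids attains this factor. For $n=2$, no such factor exists: the divergence is controlled only by the square root of the objective.

## 1. Introduction

Neural Processes (NPs; Garnelo et al., 2018) with correlated predictions can be trained on small target sets and then used to draw joint samples at many inputs (Markou et al., 2022). For Gaussian predictions, Bruinsma et al. (2021) justify this by showing that the maximum-likelihood objective has the same minimiser for every target set size $n\ge2$. Bruinsma (2022) develops this analysis and proves consistency results, and Young (2026) bounds the error of latent NPs at a single target. These works do not say whether a model that is accurate at $n$ targets is accurate at $N$ targets. We answer this question with upper bounds and matching examples.

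The upper bounds strengthen the statement about minimisers to an inequality between losses. If the KL divergence at $n\ge3$ targets is at most $\varepsilon$ for all context sizes below $N$, then it is $O((N/n)^3\varepsilon)$ at $N$ targets. For $n=2$, the bound is $O(N^3\sqrt\varepsilon)$. The ground truth need not be Gaussian or stationary. The closest qualitative result that we know of is by Arnold et al. (1994): a random vector is Gaussian if every pair of coordinates is Gaussian given the others.

The examples show that neither the cube for $n\ge3$ nor the square root for $n=2$ can be improved. In particular, we construct a stationary process on which the ideal GNP has error $O(n^3/N^2)$ for *every* context set, yet loses a constant number of nats per point at $N$ targets. The same process shows how much can be gained by approximating the prediction map rather than the prior, a distinction that motivates the GNP.

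## 2. From Small to Large Target Sets

Notation is collected in App A. Formal statements and proofs are in Apps B to E.

**Problem setup:** Let $f$ be a noisy ground-truth process, and let $\pi_f$ map a data set to the posterior of $f$. All inputs are drawn independently from a distribution $p$, and $D_m$ denotes a context set of $m$ observations of $f$. For a prediction map $\pi$, the objective with $m$ context points and $n$ target points is
$$
L_{m,n}(\pi)=\mathbb E\big[\mathrm{KL}(P_{\mathbf x}\pi_f(D_m),P_{\mathbf x}\pi(D_m))\big],\qquad \mathbf x\sim p^n, \tag{1}
$$
where $P_{\mathbf x}$ projects onto the inputs $\mathbf x$. Up to a constant, (1) is the expected negative log-likelihood.

We assume that $f$ and all $\pi(D)$ have noise variance at least $\sigma^2>0$, and that all $\pi(D)$ are Gaussian with marginal variances at most $\kappa\sigma^2$. The variances of $f$ need only be finite.

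**Two sources of error:** Following Bruinsma et al. (2021), split $L_{m,n}=G_{m,n}+U_{m,n}$. The *unavoidable error* $U_{m,n}$ is the loss of the *ideal GNP*, which matches the mean and covariance of every posterior. The *avoidable error* $G_{m,n}$ is the divergence from the ideal GNP to $\pi$.

**Quadratic law:** For an absolute constant $C$ and all $2\le n\le N$,
$$
G_{m,N}\le C\kappa^2(N/n)^2\,G_{m,n} \tag{2}
$$
(Thm B.1). The factor $\kappa^2(N/n)^2$ is optimal (Prop B.1). Reducing to pairs of targets would only give a factor $N^2$. To gain the factor $n^{-2}$, we first condition on artificially blurred observations and then use exchangeability.

**Cubic law:** No inequality like (2) holds for the unavoidable error, because a non-Gaussian process can have Gaussian $n$-point marginals. However, the objective also involves conditional distributions, and these detect what the marginals miss. For all $3\le n\le N$,
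$$
L_{m,N}(\pi)\le C\kappa^2\Big(\frac Nn\Big)^3\max_{m\le m'<m+N}L_{m',n}(\pi) \tag{3}
$$
(Thm C.1). The proof moves targets into the context in blocks of about $n/2$. There are $O(N/n)$ blocks, and the quadratic law bounds the cost of each. The argument needs one target to move and two to measure covariances, hence $n\ge3$. Bounding non-Gaussianity by the fluctuations of conditional covariances is also the idea behind the martingale embeddings of Eldan et al. (2020).

**Two targets:** If $L_{m',2}(\pi)\le\varepsilon\le1$ for all $m\le m'\le m+N$, then
$$
L_{m,N}(\pi)\le C_\kappa N^3\sqrt\varepsilon \tag{4}
$$
(Thm D.1). For $n=1$ there is no guarantee, since (1) then ignores the predicted correlations.

## 3. Examples That Attain the Bounds

In this section, $p$ is any distribution with a density.

**Random sinusoids:** Take a sum of order $N$ sinusoids with well-separated frequencies, uniform phases, and independent truncated Rayleigh amplitudes. This process is stationary. Its ideal GNP satisfies our assumptions with $\kappa=2$, and
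$$
L_{m,n}\le C\,\frac{n^3}{N^2}\quad\text{for all }m\text{ and }n,\qquad\text{but}\qquad L_{0,N}\ge cN \tag{5}
$$
(Thm E.1). One process therefore attains (3) for all $3\le n\le N$ simultaneously. The first bound even holds for each individual context set. The second has the largest possible order, since $\kappa=2$ forces $U_{0,N}\le\frac N2\log2$.

**Prediction maps versus priors:** Bruinsma et al. (2021) point out that a Gaussian prediction map is more flexible than the posterior map $\pi_\nu$ of a Gaussian prior $\nu$. The cubic law limits this advantage. Let $\nu=\pi(\varnothing)$ be the prior that the model itself outputs. Then, for $3\le n\le N$,
$$
\frac1N\sum_{m<N}L_{m,n}(\pi_\nu)\le C\kappa^2\Big(\frac Nn\Big)^2\max_{m<2N}L_{m,n}(\pi) \tag{6}
$$
(Cor C.1). The random sinusoids attain this bound too. For $n\le cN$, every Gaussian prior loses on average a constant number of nats per target, whereas the ideal GNP loses $O(n^2/N^2)$.

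**Three bumps:** Give three disjoint bumps pairwise independent Gaussian heights with a three-way interaction of strength $\delta$. The ideal GNP then has $L_{m,2}=O(\delta^4)$ uniformly in $m$, but $L_{0,3}\ge c\delta^2$ (Prop D.1). Hence the square root in (4) is necessary, and (3) fails for $n=2$.

**Role of the hypotheses:** Give $k$ disjoint bumps heights $\theta$ with density $1+\frac12\prod_a\operatorname{sign}\theta_a$ relative to the standard Gaussian. Fewer than $k$ observations have the same law as with standard Gaussian heights, but one observation on each bump does not. This has two consequences.

- Take $k=N$, let this process be the ground truth, and let $\pi$ be the posterior map for Gaussian heights. Then $L_{m,n}=0$ whenever $m+n<N$, but $L_{0,N}>0$. So (3) needs large context sets.
- Take $k=n+1$, let the ground truth have Gaussian heights, and let $\pi$ agree with $\pi_f$ except that $\pi(\varnothing)$ is the perturbed process. Then $L_{m,n}=0$ for all $m$, but $L_{0,n+1}>0$. So (3) fails for general non-Gaussian predictions.

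## 4. Conclusion and Future Work

Two targets identify the minimiser of the GNP objective, but three are needed to control the error at larger target sets linearly. The worst-case factor is then of order $(N/n)^3$. We have not determined the optimal power of $\kappa$ in (3) or of $N$ in (4). It also remains open what happens when the inputs are not sampled independently.

## References

B. C. Arnold, E. Castillo, and J. M. Sarabia. A conditional characterization of the multivariate normal distribution. *Statistics & Probability Letters*, 19, 1994.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237, 2020.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

W. P. Bruinsma. *Convolutional Conditional Neural Processes*. PhD thesis, University of Cambridge, 2022. arXiv:2408.09583.

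W. P. Bruinsma, J. Requeima, A. Y. K. Foong, J. Gordon, and R. E. Turner. The Gaussian neural process. arXiv:2101.03606, 2021.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

M. Garnelo et al. Conditional neural processes. In *ICML*, 2018.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

S. Markou, J. Requeima, W. P. Bruinsma, A. Vaughan, and R. E. Turner. Practical conditional neural processes via tractable dependent predictions. In *ICLR*, 2022.

R. Young. Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798, 2026.

## Appendix A. Notation and Terminology

**Constants and norms:** Unless stated otherwise, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

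**Processes:** Rescale the outputs so that $\sigma=1$. A *noisy process* is a continuous process with finite second moments, each observation of which receives independent Gaussian noise of a fixed variance at least $1$. The conditional covariance matrix of observations given other observations is then $\succeq I$. Posteriors are again noisy processes, because they have bounded densities with respect to the prior.

A noisy Gaussian process is *$\kappa$-bounded* if every observation has variance at most $\kappa$. Conditioning preserves this property. A prediction map, always assumed measurable, is $\kappa$-bounded if all its values are $\kappa$-bounded Gaussian processes. Write
$$
K_n(\mu,\nu)=\mathbb E_{\mathbf x\sim p^n}[\mathrm{KL}(P_{\mathbf x}\mu,P_{\mathbf x}\nu)].
$$
This is non-decreasing in $n$, and $K_0=0$.

**Gaussianisation:** Let $\mathcal N(\mu)$ and $\mathcal{GP}(\mu)$ be the Gaussian distribution and Gaussian process with the mean and covariance of $\mu$. Set $J(\mu)=\mathrm{KL}(\mu,\mathcal N(\mu))$, and write $J(Y)$ and $J(Y\mid Y')$ for $J$ of a law and of a conditional law. For non-degenerate Gaussian $\nu$,
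$$
\mathrm{KL}(\mu,\nu)=J(\mu)+\mathrm{KL}(\mathcal N(\mu),\nu), \tag{A.1}
$$
because $\log(d\mathcal N(\mu)/d\nu)$ is quadratic (Bruinsma et al., 2021, App B). Applied to (1), the two terms give $U_{m,n}$ and $G_{m,n}$. A vector of observations has at least the entropy of its noise, so
$$
J(Y)\le\tfrac12\textstyle\sum_i\log\operatorname{Var}Y_i. \tag{A.2}
$$

**Lem A.1:** Let $d(A,B)=\mathrm{KL}(\mathcal N(0,A),\mathcal N(0,B))$ for $A,B\succ0$.

(i) If $A,B\preceq\beta I$, then $d(A,B)\ge\|A-B\|_F^2/(4\beta^2)$. If $A,B\succeq\alpha I$, then $d(A,B)\le\|A-B\|_F^2/(4\alpha^2)$.

(ii) If $A,B\succeq I$, then $\|B^{-1}-A^{-1}\|_F^2\le4d(A,B)$. If also $A-B=\Delta_1+\Delta_2$, then $d(A,B)\le\|\Delta_1\|_F^2+\|\Delta_2\|_*$.

(iii) For scalars $u>0$ and $0<v\le\beta$,
$$
\mathrm{KL}(\mathcal N(a,u),\mathcal N(b,v))\gtrsim\frac{(a-b)^2}\beta+\frac{(u-v)^2}{\beta^2}\mathbb 1_{u\le2\beta}+\frac u\beta\mathbb 1_{u>2\beta}.
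$$

**Proof** (i) The function $d$ is the Bregman divergence of $-\frac12\log\det$, whose second derivative at $M$ in direction $\Delta$ is $\frac12\operatorname{tr}((M^{-1}\Delta)^2)$. Apply Taylor's theorem.

(ii) The first claim follows from (i) and $d(A,B)=d(B^{-1},A^{-1})$. Since $B^{-1}-A^{-1}$ has operator norm at most $1$,
$$
d(A,B)\le d(A,B)+d(B,A)=\tfrac12\operatorname{tr}\big((A-B)(B^{-1}-A^{-1})\big)\le\|\Delta_1\|_F\sqrt{d(A,B)}+\tfrac12\|\Delta_2\|_*.
$$
Now use $xy\le(x^2+y^2)/2$.

(iii) Use (i) if $u\le2\beta$. Otherwise, use $\lambda-1-\log\lambda\gtrsim\lambda$ for $\lambda=u/v\ge2$. ∎

## Appendix B. The Quadratic Law

**Thm B.1:** Let $\mu$ and $\nu$ be noisy Gaussian processes, and let $\nu$ be $\kappa$-bounded. For $2\le n\le N$,
$$
K_N(\mu,\nu)\lesssim\kappa^2(N/n)^2K_n(\mu,\nu).
$$

**Proof** Assume that $g=K_n(\mu,\nu)$ is finite. Expectations are over inputs from $p$ and outputs from $\mu$.

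*Step 1: anchors.* Blur an observation $y$ by replacing it with $y/\sqrt\kappa$ plus independent standard Gaussian noise. Covariance matrices of blurred observations are $\succeq I$ under both processes, and their diagonals are at most $2$ under $\nu$.

Let $a_t$ be the expected divergence for $t$ blurred observations. Then $a_t$ is non-decreasing and $a_n\le g$. At least $n/3$ integers $t$ satisfy $n/2-1\le t\le n-2$, and the sum of $a_{t+2}-a_t$ over them is at most $2g$. Fix one with $a_{t+2}-a_t\le6g/n$.

Condition on $t$ blurred observations, the *anchors*. For further blurred observations, let $A$ and $B$ be the conditional covariance matrices under $\mu$ and $\nu$, and let $\delta$ be the difference of the conditional means. Call an index $i$ *good* if $A_{ii}\le4$, and *bad* otherwise. By the chain rule and Lem A.1(iii),
$$
\mathbb E\big[\delta_i^2+(A_{ii}-B_{ii})^2\mathbb 1_{i\text{ good}}+A_{ii}\mathbb 1_{i\text{ bad}}\big]\lesssim a_{t+1}-a_t\lesssim g/n. \tag{B.1}
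$$

*Step 2: off-diagonal entries.* We show that, for $i\ne j$,
$$
\mathbb E\big[(A_{ij}-B_{ij})^2\mathbb 1_{j\text{ good}}\big]\lesssim g/n^2. \tag{B.2}
$$
Take $s=t+2$ blurred observations, with precision matrices $\Lambda,\Lambda'\preceq I$ under $\mu$ and $\nu$. Set $E=\Lambda'-\Lambda$. Let $u_i=1/\Lambda_{ii}$, which is the variance under $\mu$ of observation $i$ given the other $t+1$. Parts (ii) and (iii) of Lem A.1 give
$$
\mathbb E\|E\|_F^2\le4g,\qquad\mathbb E[u_i\mathbb 1_{u_i>4}]\lesssim a_{t+2}-a_{t+1}\lesssim g/n. \tag{B.3}
$$

For each pair $T=\{i,j\}$, use the other $t$ observations as anchors. Then $A=(\Lambda_{TT})^{-1}$ and $B=(\Lambda'_{TT})^{-1}$. These matrices, and hence goodness, depend on the pair. Inversion gives
$$
A_{ij}=-u_i\Lambda_{ij}A_{jj},\qquad A_{ii}=u_i+u_i^2\Lambda_{ij}^2A_{jj}.
$$
The first formula, applied to $B$, gives $|B_{ij}|\le4|\Lambda'_{ij}|$. Moreover, $\sum_j\Lambda_{ij}^2\le1/u_i$ because $\Lambda^2\preceq\Lambda$, and all rows of $\Lambda$ and $\Lambda'$ have norm at most $1$.

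If $u_i>4$, the sum of $(A_{ij}-B_{ij})^2$ over good $j\ne i$ is therefore at most $32u_i+32\lesssim u_i$.

If $u_i\le4$ and $j$ is good, then all entries of $A$ and $B$ are at most $20$ in absolute value, and $|A_{ij}|\le16|\Lambda_{ij}|$. The identity $A-B=AE_{TT}B$ then yields
$$
(A_{ij}-B_{ij})^2\lesssim E_{ij}^2+E_{ii}^2(\Lambda'_{ij})^2+E_{jj}^2\Lambda_{ij}^2.
$$

Summing over both cases,
$$
\sum_{i\ne j}(A_{ij}-B_{ij})^2\mathbb 1_{j\text{ good}}\lesssim\|E\|_F^2+\sum_iu_i\mathbb 1_{u_i>4}.
$$
By (B.3), the right side has expectation $\lesssim g$. The $s(s-1)\ge n^2/4$ terms on the left are identically distributed, which proves (B.2).

*Step 3: $N$ targets.* Append $N$ unblurred observations to the anchors. By monotonicity and the chain rule, $K_N(\mu,\nu)$ is at most $a_t$ plus their expected conditional divergence. Their conditional covariance matrices are $\kappa(A-I)\succeq I$ and $\kappa(B-I)\succeq I$, and their conditional means differ by $\sqrt\kappa\,\delta$.

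Let $\Delta_2$ be the part of $\kappa(A-B)$ in which both indices are bad, and let $\Delta_1$ be the rest. Then $\|\Delta_2\|_*\le\kappa\sum_{i\text{ bad}}(A_{ii}+B_{ii})$, and $B_{ii}\le A_{ii}$ for bad $i$. Lem A.1(ii), (B.1), and (B.2) give
$$
K_N(\mu,\nu)\le g+\mathbb E\big[\kappa|\delta|^2+\|\Delta_1\|_F^2+\|\Delta_2\|_*\big]\lesssim g+\kappa^2\frac Nng+\kappa^2\frac{N^2}{n^2}g.\qquad∎
$$

Taking $\mu=\mathcal{GP}(\pi_f(D_m))$ and $\nu=\pi(D_m)$ and averaging proves (2).

**Prop B.1:** Let $p$ have a density, and fix $n\ge2$ and $\kappa>1$. For all large $N$, there are stationary $\mu$ and $\nu$ as in Thm B.1 with $K_N\gtrsim\kappa^2(N/n)^2K_n>0$.

**Proof** Let $\nu$ have mean zero, unit noise, and kernel $\frac{\kappa-1}M\sum_{j=1}^M\cos(j\Omega(x-x'))$. Obtain $\mu$ by adding an independent $\mathcal N(0,s)$ constant. Let $B_r$ be the covariance matrix of $r$ observations of $\nu$, and let $q_r=\mathbf 1^\top B_r^{-1}\mathbf 1\le r$. Then
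$$
K_r=\tfrac12\mathbb E[sq_r-\log(1+sq_r)]\sim\tfrac14s^2\,\mathbb Eq_r^2\qquad\text{as }s\to0.
$$

By the Riemann–Lebesgue lemma, the constant function and the $2M$ sines and cosines become orthogonal in $L^2(p)$ as $\Omega\to\infty$. Choose $M$ large and then $\Omega$ large. The kernel is then small in $L^2(p\otimes p)$, so $B_n$ is close to $\kappa I$ in probability and $\mathbb Eq_n^2\le2n^2/\kappa^2$.

On the other hand, $q_N$ is at least the squared distance from $\mathbf 1$ to the span of the sampled sines and cosines. By the law of large numbers, $\mathbb Eq_N^2\ge N^2/4$ for large $N$. Finally, take $s$ small. ∎

## Appendix C. The Cubic Law

**Thm C.1:** Let $f$ be a noisy process and $\pi$ a $\kappa$-bounded prediction map. For $m\ge0$ and $3\le n\le N$,
$$
L_{m,N}(\pi)\lesssim\kappa^2(N/n)^3\max_{m\le m'<m+N}L_{m',n}(\pi).
$$

**Proof** Set $b=\lfloor n/2\rfloor\ge1$ and $r=n-b\ge2$. Extend $D_m$ by $b$ observations of $f$ to $D_{m+b}$. Let $\nu$ be the Gaussian process $\pi(D_m)$ conditioned on these $b$ observations, and define
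$$
H_R=\mathbb E\big[K_R(\mathcal{GP}(\pi_f(D_{m+b})),\nu)\big].
$$
The chain rule, followed by (A.1), gives for every $R\ge0$
$$
L_{m,b+R}=L_{m,b}+\mathbb E\big[K_R(\pi_f(D_{m+b}),\nu)\big]=L_{m,b}+U_{m+b,R}+H_R. \tag{C.1}
$$

Taking $R=r$ shows that $L_{m,b}+H_r\le L_{m,n}$. Since $\nu$ is $\kappa$-bounded, Thm B.1 applies conditionally on $D_{m+b}$. Thus, for $R\le N$,
$$
H_R\le H_N\lesssim\kappa^2(N/n)^2H_r.
$$
Substitute this and $U_{m+b,R}\le L_{m+b,R}$ into (C.1):
$$
L_{m,b+R}\le L_{m+b,R}+C\kappa^2(N/n)^2L_{m,n}\qquad\text{for }0\le R\le N.
$$
Let $q=\lceil N/b\rceil\le4N/n$, so that $(q-1)b<N$. Iterating $q$ times,
$$
L_{m,N}\le L_{m,qb}\le C\kappa^2(N/n)^2\sum_{j=0}^{q-1}L_{m+jb,n}.\qquad∎
$$

**Cor C.1:** Under the assumptions of Thm C.1, inequality (6) holds with $\nu=\pi(\varnothing)$.

**Proof** We may assume that the right side of (6) is finite. By the chain rule, $L_{m,n}(\pi_\nu)=K_{m+n}(f,\nu)-K_m(f,\nu)$. The sum over $m<N$ telescopes and is at most $nK_{2N}(f,\nu)=nL_{0,2N}(\pi)$. Apply Thm C.1. ∎

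## Appendix D. Two Targets

### D.1. The Upper Bound

In this subsection, implicit constants may depend on $\kappa$.

**Lem D.1:** Let $Y\in\mathbb R^3$ be observations of a noisy process with $\operatorname{Var}Y_i\le\kappa$. Write $Y_{-k}$ for the pair without $Y_k$, and set
$$
\eta=\sum_{k=1}^3\big(J(Y_{-k})+\mathbb EJ(Y_{-k}\mid Y_k)\big).
$$
Then $J(Y)\lesssim\sqrt\eta$.

**Proof** By (A.2), we may assume that $\eta\le1$. Centre $Y$, call its law $P$, and set $\Gamma=\mathcal N(P)$. Let $\rho=\operatorname{corr}(Y_1,Y_3)$, relabelling so that $|\rho|\ge|\operatorname{corr}(Y_2,Y_3)|$. Because of the noise, $1-\rho^2\ge1/\kappa$. Norms are taken under $\Gamma$, and $\|\cdot\|$ is the $L^2$ norm.

For densities $q,q'$ we have $q\le2q'+2(\sqrt q-\sqrt{q'})^2$, and $\int(\sqrt q-\sqrt{q'})^2$ is at most the KL divergence in either direction. Hence, if $0\le\varphi\le M$ depends on at most two coordinates,
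$$
\mathbb E_\Gamma\varphi\le2\mathbb E_P\varphi+2M\eta,\qquad\mathbb E_P\varphi\le2\mathbb E_\Gamma\varphi+2M\eta. \tag{D.1}
$$

*Step 1: a surrogate law.* Let $(a,C)$ and $(a^0,C^0)$ be the conditional means and covariances of $(Y_1,Y_2)$ given $Y_3$, under $P$ and $\Gamma$ respectively. Let $S$ be the event that $|C_{ii}-C^0_{ii}|\le\frac12$ for $i=1,2$. Apply the chain rule, (A.1), and Lem A.1(iii) to $J(Y_i,Y_3)\le\eta$:
$$
\mathbb E_P\Big[|a-a^0|^2+\mathbb 1_S\sum_i(C_{ii}-C_{ii}^0)^2+\mathbb 1_{S^c}(1+\operatorname{tr}C)\Big]\lesssim\eta. \tag{D.2}
$$

Define the bounded function $c(Y_3)=(C_{12}-C_{12}^0)\mathbb 1_S$. Obtain $\tilde P$ from $\Gamma$ by adding $c(Y_3)$ to the off-diagonal entries of $C^0$. The resulting conditional covariance is $\succeq\frac12I$. Decomposing $\mathrm{KL}(P,\tilde P)$ and $J(Y)$ by conditioning on $Y_3$, and using (A.1), Lem A.1(i), and (D.2), we obtain
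$$
\mathrm{KL}(P,\tilde P)\lesssim\eta,\qquad\mathbb E_Pc^2\lesssim J(Y)\lesssim\eta+\mathbb E_Pc^2.
$$
Define $\tilde c(Y_1)$ in the same way, with $Y_1$ and $Y_3$ exchanged, and set $\beta^2=\|c\|^2+\|\tilde c\|^2$. By (D.1),
$$
J(Y)\lesssim\eta+\beta^2,\qquad\beta^2\lesssim\eta+\|c\|^2. \tag{D.3}
$$

*Step 2: a bound for small $\rho$.* By Pinsker's inequality, the laws of $(Y_1,Y_2)$ under $\tilde P$ and $\Gamma$ are within $O(\sqrt\eta)$ in total variation. Testing against $\cos(Y_1\pm Y_2)$ gives
$$
\big|\mathbb E_\Gamma[\cos(a_1^0\pm a_2^0)(e^{\mp c}-1)]\big|\lesssim\sqrt\eta.
$$
Replacing the cosines by $1$ costs $O(\mathbb E_\Gamma|a^0|^2)=O(\rho^2)$. Add the two estimates, and use $2\cosh c-2\ge c^2$ and (D.3):
$$
\beta^2\lesssim\sqrt\eta+\rho^2. \tag{D.4}
$$

*Step 3: a bound for large $\rho$.* Standardise $Y_i$ to $X_i$, and set
$$
Z=\frac{X_1-\rho X_3}{\sqrt{1-\rho^2}},\qquad\tilde Z=\frac{X_3-\rho X_1}{\sqrt{1-\rho^2}}.
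$$
Let $\ell=\mathbb E_\Gamma[Y_2\mid Y_1,Y_3]$. Under $\tilde P$, the conditional law of $Y_2$ is Gaussian with variance at most $\kappa$ and mean $\ell+b(X_3)Z$, where $b(X_3)=c(Y_3)/(C_{11}^0)^{1/2}$. By the chain rule, this mean is within $O(\sqrt\eta)$ of $\mathbb E_P[Y_2\mid Y_1,Y_3]$ in $L^2(P)$. The same holds for the analogous $\ell+\tilde b(X_1)\tilde Z$. Therefore
$$
R=b(X_3)Z-\tilde b(X_1)\tilde Z\quad\text{satisfies}\quad\mathbb E_PR^2\lesssim\eta.
$$

Expand $b=\sum_kb_kh_k$ and $\tilde b=\sum_k\tilde b_kh_k$ in orthonormal Hermite polynomials. Under $\Gamma$, both $h_k(X_3)Z$ and $h_k(X_1)\tilde Z$ are unit vectors in the Wiener chaos of order $k+1$. By Wick's formula, their inner product is $t_0=-\rho$ for $k=0$, and otherwise
$$
t_k=k\rho^{k-1}(1-\rho^2)-\rho^{k+1}.
$$
For $k\ge2$, the leading forms $X_3^kZ$ and $X_1^k\tilde Z$ are not proportional, so $|t_k|<1$. The $t_k$ are continuous in $\rho$ and tend to zero uniformly on $\rho^2\le1-1/\kappa$. Hence $1-|t_k|\gtrsim1$ for $k\ne1$. Also $t_1=1-2\rho^2$, so $1-|t_1|\gtrsim\rho^2$.

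Since $\|R\|^2\ge\sum_k(1-|t_k|)(b_k^2+\tilde b_k^2)$, it follows that
$$
\rho^2\beta^2\lesssim\|R\|^2,\qquad\|r\|^2+\|\tilde r\|^2\lesssim\|R\|^2, \tag{D.5}
$$
where $r=b-b_1h_1$ and $\tilde r=\tilde b-\tilde b_1h_1$.

*Step 4: change of measure.* Write $R=R_1+rZ-\tilde r\tilde Z$, where $R_1$ is the projection of $R$ onto the second chaos. Moments of quadratic polynomials in Gaussians are comparable, and $\|R\|\lesssim1$, so $\|R_1\|_4^4\lesssim\|R\|^2$. Next,
$$
r^4\le2r^2b^2+2r^2b_1^2h_1^2\le2r^2b^2+\tfrac12r^4+2b_1^4h_1^4.
$$
As $b$ is bounded, $\|r\|_4^4\lesssim\|r\|^2+\beta^4$, and likewise for $\tilde r$. Under $\Gamma$, $Z$ is independent of $X_3$ and $\tilde Z$ of $X_1$. Thus $\|R\|_4^4\lesssim\|R\|^2+\beta^4$. For $M\ge1$, (D.1) now gives
$$
\|R\|^2\le\mathbb E_\Gamma\min(R^2,M)+\|R\|_4^4/M\lesssim M\eta+(\|R\|^2+\beta^4)/M.
$$
For large $M$, the term $\|R\|^2/M$ can be absorbed. Multiply (D.4) by $\beta^2$ and use (D.5):
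$$
\beta^4\lesssim\beta^2\sqrt\eta+M\eta+\beta^4/M.
$$
Fix $M$, depending only on $\kappa$, large enough to absorb the last term. Then $\beta^2\lesssim\sqrt\eta$, and (D.3) concludes the proof. ∎

**Thm D.1:** Let $f$ be a noisy process, let $\pi$ be $\kappa$-bounded, and let $N\ge3$. If $L_{m',2}(\pi)\le\varepsilon\le1$ for $m\le m'\le m+N$, then $L_{m,N}(\pi)\le C_\kappa N^3\sqrt\varepsilon$.

**Proof** Fix $m\le m'<m+N$, and condition on $D_{m'}$ and three target inputs. Let $v_1,v_2,v_3$ be the true predictive variances.

If all $v_i\le2\kappa$, apply Lem D.1, noting that $\mathbb E\eta=3U_{m',2}+3U_{m'+1,2}\le6\varepsilon$. Otherwise, (A.2) gives $J\lesssim\sum_iv_i\mathbb 1_{v_i>2\kappa}$. By Lem A.1(iii), this sum has expectation $\lesssim G_{m',1}\le\varepsilon$.

Hence $U_{m',3}\lesssim\sqrt\varepsilon$. Also $G_{m',3}\lesssim\varepsilon$ by (2). Apply Thm C.1 with $n=3$. ∎

### D.2. The Lower Bound

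**Prop D.1:** Let $p$ have a density. For all small $\delta>0$, there is a noisy process whose ideal GNP is $4$-bounded and satisfies $\sup_mL_{m,2}\lesssim\delta^4$ and $L_{0,3}\gtrsim\delta^2$.

**Proof** Choose continuous $\psi_1,\psi_2,\psi_3\colon\mathbb R\to[0,1]$ with disjoint supports, each equal to $1$ on a set of probability at least $\frac14$. Let $\chi$ clip its argument to $[-\ell,\ell]$, where $\ell=(2\delta)^{-1/3}$. Let $\theta\in\mathbb R^3$ have density
$$
1+\delta\chi(\theta_1)\chi(\theta_2)\chi(\theta_3)\in[\tfrac12,\tfrac32]
$$
relative to $\mathcal N(0,I)$, and let $f$ be $\sum_a\theta_a\psi_a$ with unit noise.

Write $\mathbb E_0$ for expectation in the model with $\theta\sim\mathcal N(0,I)$. In that model, the posterior $\gamma_D$ of $\theta$ is a product of Gaussians with variances at most $1$. The true posterior has density at most $3$ relative to $\gamma_D$, so the ideal GNP is $4$-bounded.

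*Two targets.* Two observations involve at most two coordinates, say $\theta_1$ and $\theta_2$. The true posterior of this pair has density $u/Z_D$ relative to $\gamma_D$, where
$$
u=1+a\chi(\theta_1)\chi(\theta_2),\qquad a=\delta\,\mathbb E_{\gamma_D}\chi(\theta_3).
$$
Here $Z_D$ is also the likelihood ratio of $D$ between the two models. We have $|a|\le\delta\ell\to0$ as $\delta\to0$, and $\mathbb E_0a^8\lesssim\delta^8$.

Compare with the Gaussian distribution proportional to $w\gamma_D$, where $w=e^{a\theta_1\theta_2}$. Since $x\log(x/y)-x+y$ lies between $0$ and $(x-y)^2/y$, the divergence from the true posterior to this Gaussian is at most
$$
Z_D^{-1}\,\mathbb E_{\gamma_D}[u\log(u/w)-u+w]\le Z_D^{-1}\,\mathbb E_{\gamma_D}[(u-w)^2/w].
$$
By data processing, (A.1), and symmetry of the bound below in the coordinates, it suffices to estimate $\mathbb E_0[(u-w)^2/w]$. Now
$$
|u-w|\le(a\theta_1\theta_2)^2e^{|a\theta_1\theta_2|}+|a\theta_1\theta_2|\,\mathbb 1_{\max(|\theta_1|,|\theta_2|)>\ell}.
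$$
For small $\delta$, Cauchy–Schwarz gives $L_{m,2}\lesssim\delta^4+e^{-\ell^2/4}\lesssim\delta^4$, uniformly in $m$.

*Three targets.* With probability at least $4^{-3}$, the targets are $Y_a=\theta_a+\epsilon_a$ for $a=1,2,3$. They are pairwise independent, so their Gaussianisation has independent centred coordinates. But
$$
\mathbb E\prod_a\operatorname{sign}Y_a=\delta\big(\mathbb E_0[\chi(\theta_1)\operatorname{sign}Y_1]\big)^3\gtrsim\delta.
$$
Pinsker's inequality gives $L_{0,3}\gtrsim\delta^2$. ∎

## Appendix E. Random Sinusoids

Write vectors in $\mathbb R^{2K}$ as $K$ blocks in $\mathbb R^2$, and let $\mathbb T^K\subset\mathbb R^{2K}$ be the product of $K$ unit circles. For a law $\mu$ on $\mathbb R^{2K}$ and $z_1,\dots,z_n\in\mathbb T^K$, let $J(\mu;z_{1:n})$ denote $J(Y)$ for
$$
Y_i=\langle\theta,z_i\rangle+\epsilon_i,\qquad\theta\sim\mu,\quad\epsilon\sim\mathcal N(0,I).
$$
In Lems E.1 and E.2, the $z_i$ are independent and uniform on $\mathbb T^K$.

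A law is *$\alpha$-strongly log-concave* if it has density $e^{-\alpha|\theta|^2/2-W}$, with $W$ convex and possibly infinite. Such a law satisfies (Brascamp and Lieb, 1976; Ledoux, 2001)
$$
\operatorname{Var}F\le\alpha^{-1}\mathbb E|\nabla F|^2,\qquad\log\mathbb Ee^{F-\mathbb EF}\le\operatorname{Lip}(F)^2/(2\alpha). \tag{E.1}
$$

The first lemma is an auxiliary central limit theorem. It adapts to the torus the higher-order concentration method that Bobkov et al. (2020) use for projections on the sphere. Third moments are bounded as by Eldan (2013).

**Lem E.1:** There is an absolute $\tau\in(0,\frac14]$ such that every $(K/\tau)$-strongly log-concave $\mu$ satisfies $\mathbb EJ(\mu;z_{1:3})\lesssim K^{-2}$.

**Proof** Centre $\mu$, and set $\gamma=\mathcal N(\mu)$. By (E.1), the covariance is $\preceq(\tau/K)I$, so $\gamma$ is also $(K/\tau)$-strongly log-concave.

*Step 1: Laplace transforms.* Fix $z_{1:3}$. Let $q_\mu$ and $q_\gamma$ be the densities of $Y$ under $\mu$ and $\gamma$, and let $\phi$ be the standard Gaussian density. The covariance of $Y$ lies between $I$ and $2I$, so $q_\gamma\gtrsim\phi$. Let $\zeta\in\mathbb C^3$ have density proportional to $e^{-|\zeta|^2}$. Then
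$$
\int\frac{\phi(y-u)\phi(y-u')}{\phi(y)}\,dy=e^{u\cdot u'}=\mathbb E_\zeta e^{\zeta\cdot u+\bar\zeta\cdot u'}.
$$
Bounding KL by the $\chi^2$-divergence, we get
$$
J(\mu;z_{1:3})\lesssim\int\frac{(q_\mu-q_\gamma)^2}\phi=\mathbb E_\zeta|\Phi(h)|^2, \tag{E.2}
$$
where $h=\sum_i\zeta_iz_i$ and $\Phi(h)=\int e^{h\cdot\theta}\,d(\mu-\gamma)(\theta)$.

Fix $\zeta$. From here on, implicit constants have the form $C(1+|\zeta|)^Ce^{C\tau|\zeta|^2}$ with $C$ absolute. For small $\tau$, these are integrable in (E.2). It therefore suffices to show that $\mathbb E_z|\Phi(h)|^2\lesssim K^{-2}$.

*Step 2: concentration.* Let $\lambda$ be either $\mu$ or $\gamma$, let $\|\cdot\|_q$ be the $L^q(\lambda)$ norm, and let $v=\int|\theta|^2d\lambda\le2\tau$. Since $|h|^2\le3K|\zeta|^2$, applying (E.1) to linear functions and to $|\theta|$ gives
$$
\|e^{h\cdot\theta}\|_4\lesssim1,\quad\big\||\theta|^2-v\big\|_4\lesssim K^{-1/2},\quad\Big\|\sum_j|\theta_j|^4\Big\|_2\lesssim K^{-1},\quad\lambda(|\theta|^2>16\tau)\le e^{-2K}. \tag{E.3}
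$$
For independent $\theta,\theta'\sim\lambda$, it also gives $\|\theta\cdot\theta'\|_8\lesssim K^{-1/2}$. Hence, by Cauchy–Schwarz, for any function $w$ and $k\le4$,
$$
\Big\|\int w\,\theta^{\otimes k}d\lambda\Big\|_F^2=\mathbb E\big[w(\theta)\overline{w(\theta')}(\theta\cdot\theta')^k\big]\lesssim\|w\|_2^2K^{-k/2}. \tag{E.4}
$$

The uniform distribution on a product of unit circles has Poincaré constant $1$. Applying this four times,
$$
\mathbb E_z|\Phi(h)|^2\le\sum_{k=0}^3|\zeta|^{2k}\|\mathbb E_z\nabla^k\Phi(h)\|_F^2+|\zeta|^8\,\mathbb E_z\|\nabla^4\Phi(h)\|_F^2.
$$
The last term is $\lesssim K^{-2}$ by (E.4). For the others, note that $\mathbb E_z\nabla^k\Phi(h)=\int g\,\theta^{\otimes k}d(\mu-\gamma)$, where $g(\theta)=\mathbb E_ze^{h\cdot\theta}$ satisfies $\|g\|_4\lesssim1$.

*Step 3: expansion of $g$.* We have $g=\prod_{i,j}I_0(\zeta_i|\theta_j|)$, where $I_0(u)=\sum_l(u^2/4)^l/(l!)^2$. The series shows that $|I_0(u)|\le e^{|u|^2/4}$ and $|I_0(u)-e^{u^2/4}|\le|u|^4e^{|u|^2/4}$. With $a=\frac14\sum_i\zeta_i^2$, telescoping gives
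$$
|g-e^{a|\theta|^2}|\lesssim\sum_j|\theta_j|^4\qquad\text{on }\{|\theta|^2\le16\tau\}.
$$
On this set, expand the exponential around $|\theta|^2=v$. Off it, use Hölder's inequality and (E.3). With $g_0=e^{av}$, the result is
$$
\|g-g_0-ag_0(|\theta|^2-v)\|_2\lesssim K^{-1},\qquad\|g-g_0\|_2\lesssim K^{-1/2}. \tag{E.5}
$$

The first estimate settles $k=0$. For $k=1,2,3$, split $g=g_0+(g-g_0)$. The contribution of $g-g_0$ has squared norm $\lesssim K^{-2}$. This follows from the covariance bound for $k=1$, and from (E.4) for $k=2,3$.

The contribution of $g_0$ vanishes for $k=1,2$. For $k=3$, it is $g_0T$ with $T=\int\theta^{\otimes3}d\mu$. For a unit vector $e$ and a symmetric $M$ with $\|M\|_F=1$, (E.1) gives
$$
|\operatorname{Cov}(e\cdot\theta,\theta^\top M\theta)|\le2(\tau/K)^{3/2}.
$$
Each of the $2K$ slices of $T$ thus has squared norm at most $4K^{-3}$, so $\|T\|_F^2\le8K^{-2}$. ∎

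Fix this $\tau$. Let $\mu_K$ be the law with independent blocks $\theta_j=\sqrt{\tau/K}\,\xi_j$, where $\xi_j$ is a standard Gaussian in $\mathbb R^2$ conditioned on $|\xi_j|\le1$.

**Lem E.2:** There is an absolute $C_0\ge1$ such that $\mathbb EJ(\mu_K;z_{1:N})\gtrsim K$ whenever $N\ge C_0K$.

**Proof** The Gaussianisation of $\mu_K$ is $\gamma=\mathcal N(0,(s/K)I)$ for an absolute $s\in(0,1]$. The function
$$
\Psi(\theta)=K^{-1/2}\sum_j\big(|\theta_j|-\sqrt{\tau/K}\big)_+
$$
is $1$-Lipschitz and vanishes on the support of $\mu_K$. Its mean under $\gamma$ is an absolute constant $c_0>0$.

Given $z_{1:N}$, let $\hat\theta(Y)$ be the best linear estimator of $\theta$. The estimator and its mean squared error $e$ are the same under $\mu_K$ and $\gamma$. Comparing with the unbiased estimator $\frac2N\sum_iY_iz_i$ shows that $\mathbb Ee\le8K/N$. Moreover,
$$
\mathbb E_\gamma\Psi(\hat\theta)-\mathbb E_{\mu_K}\Psi(\hat\theta)\ge c_0-2\sqrt e.
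$$

Under $\gamma$, $\hat\theta$ is Gaussian with covariance $\preceq(s/K)I$, so $\Psi(\hat\theta)$ is sub-Gaussian with variance proxy $s/K$. The Donsker–Varadhan variational formula for KL gives
$$
J(\mu_K;z_{1:N})\ge\frac K{2s}(c_0-2\sqrt e)_+^2.
$$
Apply Jensen's inequality, and choose $C_0$ with $2\sqrt{8/C_0}\le c_0/2$. ∎

**Thm E.1:** There are absolute constants $c,C,N_0>0$ with the following property. If $p$ has a density and $N\ge N_0$, then there is a stationary noisy process $f$ whose ideal GNP is $2$-bounded and for which:

(i) $K_n(\pi_f(D),\mathcal{GP}(\pi_f(D)))\le Cn^3/N^2$ for every $n\ge1$ and every data set $D$;

(ii) $U_{0,N}\ge cN$;

(iii) $\frac1N\sum_{m<N}L_{m,n}(\pi_\nu)\ge cn$ for every $n\le cN$ and every noisy Gaussian process $\nu$.

**Proof** Set $K=\lfloor N/C_0\rfloor$ and
$$
z(x)=\big(\cos(\Omega^jx),\sin(\Omega^jx)\big)_{j=1}^K.
$$
Let $f$ be $\langle\theta,z(x)\rangle$ with $\theta\sim\mu_K$ and unit noise. The blocks of $\theta$ are independent and rotation invariant, so $f$ is stationary. Every posterior of $\theta$ is $(K/\tau)$-strongly log-concave. By (E.1), all predictive variances are at most $1+\tau\le2$.

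We now choose $\Omega$. For $x\sim p$, the Riemann–Lebesgue lemma shows that every non-trivial Fourier coefficient of the law of $z(x)$ tends to zero as $\Omega\to\infty$. So $z(x)$ converges weakly to the uniform distribution on $\mathbb T^K$.

The laws $\mu$ on the support of $\mu_K$ form a weakly compact set. On this set, $J(\mu;z_{1:n})$ is jointly continuous in $(\mu,z_{1:n})$ by dominated convergence, since the signal is bounded and the noise is Gaussian. For each fixed $n$, the expectation of $J(\mu;z(x_1),\dots,z(x_n))$ therefore converges uniformly in $\mu$. For large $\Omega$, Lem E.1 thus gives (i) for $n=3$ and all $D$, and Lem E.2 gives (ii).

For $n<3$, (i) follows by monotonicity. For $n>3$, apply Thm C.1, with target set sizes $3$ and $n$, to the ground truth $\pi_f(D)$ and its ideal GNP.

For (iii), the chain rule, (A.1), and monotonicity of KL give $L_{m,n}(\pi_\nu)\ge U_{0,m+n}-U_{0,m}$. Summing over $m<N$,
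$$
\frac1N\sum_{m<N}L_{m,n}(\pi_\nu)\ge\frac nN(U_{0,N}-U_{0,n}).
$$
By (i) and (ii), the right side is $\gtrsim n$ once $n/N$ is below a small absolute constant. Decrease $c$ accordingly. ∎
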